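# The Inner Product Error of the Sinnamon Sketch: Optimal Normal Approximation and Sharp Conditions for Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinnamon compresses a sparse vector into a sketch that bounds its inner product with any query from above. Bruch, Nardini, Ingber and Liberty argue that the error of this bound is approximately normal, by treating the errors of different coordinates as independent. They are not independent, and we analyze the error without that assumption. We prove a Berry–Esseen inequality of optimal order that needs only second moments. It covers fixed or random hash functions, and random or worst-case documents. Its constant depends on the number of hash functions and on the expected number of active query coordinates per sketch cell, but not on how heavily the document is compressed. For a sketch of size $m$ proportional to the document size, we also compute the covariance that independence leaves out and give a necessary and sufficient condition for asymptotic normality. In that regime, if the query weights are comparable, the original normalization yields a standard normal limit exactly when the expected overlap of query and document tends to infinity and is $o(m)$.

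## 1 Introduction

Maximum Inner Product Search (MIPS) asks for the $k$ vectors in a collection $\mathcal X\subset\mathbb R^n$ that score highest against a query $q$:
$$\operatorname*{arg\,max}^{(k)}_{x\in\mathcal X}\ \langle q,x\rangle .$$
For sparse vectors, the Sinnamon algorithm of Bruch et al. [1] saves memory by replacing the values of each document with a sketch of $m$ cells. It selects candidates by their approximate scores and re-ranks them exactly. How many candidates are needed depends on the distribution of the scoring error $\mathcal E$.

The main analytical result of that work [1, Theorem 5.8] describes this distribution. The error is a sum $\mathcal E=\sum_iY_i$ over the coordinates of the query. For values with three finite moments, the theorem says that
$$Z=\frac{\mathcal E-\mathbb E\mathcal E}{\sigma_0},\qquad \sigma_0^2=\sum_i\operatorname{Var}Y_i, \tag{1}$$
becomes approximately standard normal as the number of non-zero query coordinates grows. Its proof applies the Berry–Esseen theorem as though the $Y_i$ were independent, while acknowledging that they are not. This leaves open whether the error is normal at all, at what rate, and whether $\sigma_0$ is the right scale.

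We answer these questions. Let $\sigma^2=\operatorname{Var}\mathcal E$, let $h$ be the number of hash functions, and let $\rho$ be the largest expected number of active query coordinates in a cell. Theorem 4.4 bounds the Kolmogorov distance between $(\mathcal E-\mathbb E\mathcal E)/\sigma$ and the standard normal by
$$C_h(1+\rho)^{O(1)}\sum_i\mathbb E\min\{(Y_i/\sigma)^2,(Y_i/\sigma)^3\}.$$
This has the form of the classical bound for independent summands. It allows each coordinate its own distribution, and it allows the document to be arbitrarily larger than the sketch. Its order is optimal, and polynomial growth in $\rho$ is unavoidable.

We then take the model of [1] with $m$ proportional to the document size. Theorem 4.3 gives the leading term of every covariance $\operatorname{Cov}(Y_i,Y_j)$, which is always positive. Theorem 4.8 characterizes the queries whose error is asymptotically normal and determines when (1) is the right normalization. It can be wrong by a constant factor: in one example $Z$ has limiting variance $1+3/e\approx2.10$.

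Section 2 reviews earlier work and Section 3 recalls the sketch. Section 4 contains the analysis, with two proofs deferred to the appendices. Section 5 discusses what remains open.

## 2 Related Work

Storing maxima in hashed cells and decoding by a minimum goes back to the compact approximators of Boldi and Vigna [4]. Bruch et al. [1] use such a structure for inner products and approximate the error distribution of a single coordinate. Their inner product theorem is restated as Theorem 10.6 of Bruch's monograph [2], and a simplified sketch is studied in [3]. We know of no earlier proof of normality that accounts for the dependence. Sampling-based sketches [5] have rigorous variance guarantees, but their estimates are not upper bounds.

For sums with a dependency graph of small degree, Chen and Shao [6] proved third-moment Berry–Esseen bounds, and Janisch [7] recently obtained a truncated-moment bound with the conjectured dependence on the degree. These results do not settle our problem. Under random hashing, Theorem 4.3 shows that every pair of errors is correlated, so the dependency graph is complete. The case of a single fixed hash function is easy, because the cells are then independent.

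Other results allow the dependence structure to be random. Bounds for functions of independent variables [8, 9] are usually applied with at least four moments. For Poisson functionals, Trauthwein [10] needs only slightly more than two moments, at a slower Kolmogorov rate. Bartroff and Goldstein [11] obtain the optimal rate for unweighted occupancy counts.

Our proof uses Stein's method. The two-step decoupling with which Appendix B begins is taken from Chen and Röllin [12], and solving an inequality for the Kolmogorov distance follows Rinott and Rotar [13]. Unbounded couplings have previously been handled by truncation, concentration inequalities or induction [6, 12, 14]. We instead continue the decoupling indefinitely and stop at a random level. The ingredient specific to the sketch is a graph that links entries adjacent in the sorted order of a cell. This is what removes the document size from the bound.

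## 3 Sinnamon: The Sketch and Its Error

The sketch uses mappings $\pi_1,\dots,\pi_h:[n]\to[m]$. A coordinate is *active* if it is present in the document $X$. Put $S_j=\{\pi_1(j),\dots,\pi_h(j)\}$ for active $j$, and $S_j=\emptyset$ otherwise. Cell $k$ records the largest and the smallest value $X_j$ with $k\in S_j$. The set of active coordinates is stored exactly.

When $q_i>0$, an active coordinate $i$ is decoded as the least of the maxima in its cells. When $q_i<0$, it is decoded as the greatest of the minima. Write $\tilde X$ for the decoded vector and $\epsilon_i$ for the sign of $q_i$. Then
$$\mathcal E=\langle q,\tilde X-X\rangle=\sum_iY_i,\qquad Y_i=|q_i|\min_{k\in S_i}\ \max_{j:\,k\in S_j}\epsilon_i(X_j-X_i),$$
with $Y_i=0$ if $i$ is inactive or $q_i=0$. Each $Y_i$ is non-negative, and activating a further coordinate cannot decrease it.

## 4 Analysis

We first study the errors of individual coordinates and their correlations, and then turn to their sum.

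### 4.1 Notation and Probabilistic Model

Call $\xi_j=(S_j,X_j)$ the *state* of coordinate $j$. Our general model assumes only that **the states are independent and $|S_j|\le h$**, with $\mathbb EY_i^2<\infty$ and $\sigma>0$. It covers a document with independent coordinates under any fixed mappings. It also covers such a document under *random mappings*, meaning that the $\pi_o(j)$ are uniform, mutually independent and independent of $X$. In the latter case $X$ may be any deterministic vector. To break ties between values, we attach an independent uniform tag to every state.

Coordinates with $q_i\ne0$ are *query coordinates*. Let $p_j$ be the probability that $j$ is active, and put
$$\psi=\sum_jp_j,\qquad \tau=\sum_{i:\,q_i\neq0}p_i,\qquad \rho=\max_{k\in[m]}\sum_{i:\,q_i\ne0}\mathbb P[k\in S_i].$$
These are the expected document size, the expected overlap with the query, and the *query load*. Random mappings give $\rho\le h\tau/m$. We write $W=(\mathcal E-\mathbb E\mathcal E)/\sigma$ and $\Delta(W)=\sup_z|\mathbb P[W\le z]-\mathbb P[N\le z]|$, where $N$ is standard normal.

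Theorems 4.3 and 4.8 concern the following *proportional regime* of the model in [1]. The mappings are random. Active values are drawn from a non-degenerate law $F$ with a finite third moment. Both $h$ and $F$ are fixed, while
$$m\to\infty,\qquad h\psi/m\to\lambda\in(0,\infty),\qquad \max_jp_j\to0 .$$
Constants in this regime may depend on $h$, $F$ and $\lambda$.

### 4.2 Sketching Error

Fix a query coordinate $j$. The *winner* of a cell $k\in S_j$ is the coordinate with the largest value in that cell if $q_j>0$, and the smallest if $q_j<0$. Let $\mathcal F_j$ be generated by $\xi_j$ and by the index and state of the winner of each such cell. This reveals at most $h+1$ coordinates and determines $Y_j$.

**Lemma 4.1 (Conditioning on One Error).** *Given $\mathcal F_j$, the states are independent, and each unrevealed $\xi_l$ has its original law conditioned on an event $E_l\supseteq\{S_l\cap S_j=\emptyset\}$. The conditional query load is at most $(h+1)(1+\rho)$.*

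*Proof.* Once the revealed states are fixed, the only remaining constraint is that no other coordinate $l$ beats a winner in its cell. For each $l$ this is an event $E_l$ about $\xi_l$ alone, which proves the first claim. Next, $\mathbb P[k\in S_l\mid E_l]\le\mathbb P[k\in S_l]+\mathbb P[E_l^c]$. Over the query coordinates, these two terms sum to at most $\rho$ and $h\rho$. The revealed coordinates add at most $h+1$. ∎

The next lemma shows that the fluctuations of the $Y_i$ do not cancel.

**Lemma 4.2 (Lower Bound on the Variance).** *In the general model, $\sigma^2\ge\frac12\sum_i(1-p_i)\mathbb EY_i^2$. With random mappings and $m\ge4h^2$, we also have $\sigma^2\ge2^{-h-1}e^{-6h^2\psi/m}\sum_i\mathbb EY_i^2$.*

*Proof.* Draw two independent states for each coordinate, and let a fair coin decide which is $\xi_i$ and which is a spare $\xi_i'$. Call a state *idle* if its cell set misses both states of every other coordinate. Let $\mathcal A$ be the set of coordinates that have an idle state.

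Condition on all pairs and on the coins outside $\mathcal A$. Choosing an idle state has the same effect on all errors as deleting the coordinate. After orienting the remaining coins suitably, every $Y_j$ is therefore a non-decreasing function of them. Such functions of independent bits have non-negative covariances, by Harris's inequality [16]. For $i\in\mathcal A$, the error $Y_i$ vanishes with conditional probability at least $1/2$, so its conditional variance is at least half its conditional second moment. Hence
$$\sigma^2\ge\tfrac12\sum_i\mathbb E\big[Y_i^2\,\mathbf 1\{\xi_i'\text{ is idle}\}\big].$$
An inactive spare is idle, which gives the first bound.

For the second, condition on $\mathcal F_i$. The spare $\xi_i'$ misses the cells of the revealed coordinates with probability at least $(1-h(h+1)/m)^h\ge2^{-h}$. Fix such a spare. Since $\mathbb P[E_l]\ge1-h^2/m$, an unrevealed $\xi_l$ meets it with probability at most $2p_lh^2/m\le1/2$. Another spare $\xi_l'$ meets it with probability at most $p_lh^2/m$. These events are independent, and $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

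We now compute the covariances. For $I\subseteq\mathbb R$ let $w(I)=e^{-\lambda F(I)}$, the limiting probability that a cell receives no value from $I$. Define
$$g_1(I,I')=F(I^c)F(I'^c)\Big[w(I\cup I')-w(I)w(I')+(h-1)\lambda F(I\cap I')\,w(I)w(I')\Big],$$
$$\begin{aligned}g_2(I,I')={}&F(I^c)F(I\setminus I')\big[w(I)-w(I\cup I')\big]+F(I'^c)F(I'\setminus I)\big[w(I')-w(I\cup I')\big]\\&+F(I\setminus I')F(I'\setminus I)\,w(I\cup I').\end{aligned}$$
For signs $\epsilon,\epsilon'$, take $I=\{x:\epsilon x>t\}$ and $I'=\{x:\epsilon'x>t'\}$, and set
$$\gamma_{\epsilon\epsilon'}=h^2\iint\big[(1-w(I))(1-w(I'))\big]^{h-1}\big(g_1(I,I')+g_2(I,I')\big)\,dt\,dt'. \tag{2}$$

**Theorem 4.3 (Covariance of Sketching Errors).** *In the proportional regime, $0<\gamma_{\epsilon\epsilon'}<\infty$. Uniformly over distinct query coordinates $i$ and $j$,*
$$\operatorname{Cov}(Y_i,Y_j)=\big(\gamma_{\epsilon_i\epsilon_j}+o(1)\big)\frac{p_ip_j|q_iq_j|}{m},\qquad \operatorname{Var}Y_i\asymp p_iq_i^2,\qquad \mathbb EY_i^3=O(p_i|q_i|^3).$$

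The proof is in Appendix A. The term $g_1$ arises because $i$ and $j$ are decoded from the same sketch of the other coordinates. The term $g_2$ accounts for their effect on each other, and it vanishes when their signs agree.

### 4.3 Inner Product Error

Let $\Psi(x)=x^3/(1+x)$ for $x\ge0$, so that $\Psi(x)\le\min\{x^2,x^3\}\le2\Psi(x)$. Our main result is the following.

**Theorem 4.4 (Normal Approximation).** *There is a constant $C_h$, depending only on $h$, such that in the general model*
$$\Delta(W)\le C_h(1+\rho)^{96}\sum_i\mathbb E\,\Psi(Y_i/\sigma).$$

The function $\Psi$ is increasing and convex, and $c^2\Psi(x)\le\Psi(cx)\le c^3\Psi(x)$ for $c\ge1$. In particular,
$$\Psi(x_1+\dots+x_k)\le k^2\big(\Psi(x_1)+\dots+\Psi(x_k)\big). \tag{3}$$
We need two lemmas. The first, proved in Appendix B, reduces the theorem to constructing a sequence of couplings.

**Lemma 4.5 (Repeated Decoupling).** *Let $W=\sum_i(Y_i-\mathbb EY_i)$ be a finite sum of square-integrable variables with $\operatorname{Var}W=1$. For each $i$ and $r\ge1$, let $W_{i,r}$ have the law of $W$. Put $D_{i,0}=Y_i$ and $D_{i,r}=W-W_{i,r}$. Suppose that $W_{i,r}$ is independent of $(D_{i,0},\dots,D_{i,r-1})$ and that, for some $A\ge1$ and $L>0$,*
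$$\sum_i\mathbb E\,\Psi(|D_{i,r}|)\le(r+1)^{128r}A^rL\qquad\text{for all }r\ge0. \tag{4}$$
*Then $\Delta(W)\le CA^3L$ for an absolute constant $C$.*

The second lemma supplies the independence. Let $\xi^0=\xi,\xi^1,\xi^2,\dots$ be independent copies of the vector of states.

**Lemma 4.6 (Exchange).** *Let $J\subseteq[n]$ be a function of $\xi^0,\dots,\xi^r$, and let $T$ be a function of $\xi^0,\dots,\xi^{r-1}$. Suppose that exchanging $\xi^0_j$ with $\xi^r_j$ for all $j\notin J$ changes neither $J$ nor $T$. Let $\eta$ equal $\xi^r$ on $J$ and $\xi^0$ elsewhere. Then $\eta$ has the law of $\xi$ and is independent of $T$.*

*Proof.* For a fixed set $J_0$, the exchange outside $J_0$ is a measure-preserving involution. By hypothesis it maps the event $\{J=J_0\}$ onto itself. Summing over $J_0$ shows that the exchange outside $J$ preserves the joint law of the copies. It turns $(\eta,T)$ into $(\xi^r,T)$, and $\xi^r$ is independent of $T$. ∎

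*Proof of Theorem 4.4.* Rescale $q$ so that $\sigma=1$. We verify the hypotheses of Lemma 4.5, with $i$ ranging over the query coordinates and $L=\sum_i\mathbb E\Psi(Y_i)$.

**Step 1: the graphs.** Fix $r\ge0$. Whenever $s\le r$ and $k\in S_j^s$, coordinate $j$ owns an *entry* in cell $k$, with value $X_j^s$ and *label* $s$. Sort the entries of cell $k$ by value. Close this list into a cycle by inserting a *marker*, owned by $k$, between the largest and the smallest entry. Markers and entries with label $0$ are called *stops*.

The undirected graph $G_r$ has the coordinates and the cells as vertices, and two kinds of edges:

1. A query coordinate is joined to every cell in which it has an entry.
2. The owners of two members of a cycle are joined if one of the arcs between them has no stop in its interior.

To find the second kind of neighbor of a vertex, walk in both directions from each member it owns, up to and including the first stop. Write $B_r(i,R)$ for the ball of radius $R$ about $i$ in $G_r$. Note that $G_s\subseteq G_r$ for $s\le r$.

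**Step 2: the couplings.** For $r\ge1$, let $J$ be the set of coordinates in $B_r(i,4r-2)$. Let $\eta$ equal $\xi^r$ on $J$ and $\xi^0$ elsewhere, and put $W_{i,r}=\mathcal E(\eta)-\mathbb E\mathcal E$. We record three facts about the maximum of a cell $k$. They hold for its minimum by symmetry.

- Under $\xi^0$, the maximum, if there is one, belongs to a neighbor of $k$. It is the first stop below the marker.
- Under $\eta$, it belongs to a member of $J$, a neighbor of $J$, or a neighbor of $k$. Indeed, if its owner is outside $J$, it has label $0$. The next stop above it is then the marker or an entry owned by a member of $J$.
- If $k$ has no neighbor in $J$, its maximum is the same under $\xi^0$ and $\eta$. The walk down from the marker to the first stop meets no entry owned by a member of $J$.

By the third fact, errors outside $B_r(i,4r)$ are unaffected, so
$$D_{i,r}=\sum_{j\in B_r(i,4r)}\big(Y_j(\xi^0)-Y_j(\eta)\big), \tag{5}$$
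where the sum is over query coordinates. By the first two facts, each term in (5) can be computed from $J$ and the states in $B_r(i,4r+2)$. Similarly, $D_{i,0}=Y_i$ can be computed from the states in $B_0(i,2)$.

**Step 3: independence.** Exchange copies $0$ and $r$ outside $J$. In the cycles that define $G_r$, this changes some labels but moves no entry. Consider a vertex at distance less than $4r-2$ from $i$ in $G_r$. No state belonging to it or to its neighbors changes, so its walks and its edges of the first kind are unchanged. Its neighbors in $G_s$, for $s\le r$, are read from the same data by ignoring labels above $s$, so they too are unchanged.

By induction on $R$, the ball $B_s(i,R)$ and the states in it are unchanged for all $s\le r$ and $R\le4r-2$. Thus $J$ is unchanged. By Step 2, so is $D_{i,s}$ for each $s<r$, because $4s+2\le4r-2$. Lemma 4.6 shows that $W_{i,r}$ has the law of $W$ and is independent of $(D_{i,0},\dots,D_{i,r-1})$.

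**Step 4: averaging over labels.** It remains to prove (4) for $r\ge1$. Put $H=(r+1)h$. Let $\mathcal G$ record the unordered set of the $r+1$ states of each coordinate. Given $\mathcal G$, the labels are assigned by independent uniform permutations.

Let $Y_j^*$ be the largest value of $Y_j$ over all ways of selecting one of these states for each coordinate. It is $\mathcal G$-measurable, and it bounds the absolute value of the $j$th term in (5). By (3) and the symmetry of graph distance,
$$\sum_i\Psi(|D_{i,r}|)\le\sum_i|B_r(i,4r)|^2\sum_{j\in B_r(i,4r)}\Psi(Y_j^*)\le\sum_j\Psi(Y_j^*)\,|B_r(j,8r)|^3. \tag{6}$$

Take a selection attaining $Y_j^*$. If the selected states of $j$ and of its at most $h$ winners all receive label $0$, then $Y_j(\xi^0)=Y_j^*$ by monotonicity. Hence
$$\Psi(Y_j^*)\le(r+1)^{h+1}\,\mathbb E[\Psi(Y_j)\mid\mathcal G]. \tag{7}$$

For $\ell\ge1$, define a $\mathcal G$-measurable graph $G^{(\ell)}$. It keeps the edges of the first kind, and it joins the owners of any two members of a cycle that are at most $\ell$ places apart. Let $V^{(\ell)}$ be its ball of radius $8r$ about $j$.

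If $B_r(j,8r)\not\subseteq V^{(\ell)}$, then one of the at most $2H|V^{(\ell)}|$ walks starting from $V^{(\ell)}$ begins with $\ell$ entries whose labels are non-zero. A coordinate owning $a$ of those entries avoids label $0$ on them with probability $1-a/(r+1)\le e^{-a/(r+1)}$. Given $\mathcal G$, the inclusion therefore fails with probability at most $2H|V^{(\ell)}|e^{-\ell/(r+1)}$. Splitting according to the least $\ell$ for which it holds gives
$$\mathbb E\big[|B_r(j,8r)|^3\mid\mathcal G\big]\le M_j:=2H\sum_{\ell\ge1}|V^{(\ell)}|^4e^{-(\ell-1)/(r+1)} .$$
Since $M_j$ is $\mathcal G$-measurable, (6) and (7) yield
$$\sum_i\mathbb E\Psi(|D_{i,r}|)\le(r+1)^{h+1}\sum_j\mathbb E\big[\Psi(Y_j)\,\mathbb E[M_j\mid\mathcal F_j]\big]. \tag{8}$$

**Step 5: the size of $V^{(\ell)}$.** Condition on $\mathcal F_j$. By Lemma 4.1, the tuples $(\xi_l^0,\dots,\xi_l^r)$ are independent over $l$. The expected number of query coordinates with an entry in a given cell is at most
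$$(h+1)(1+\rho)+r\rho\le\Lambda:=2H(1+\rho).$$
Condition further on all states of $j$ and of the non-query coordinates.

Let $V_a$ be the ball of radius $a$ about $j$ in $G^{(\ell)}$. Let $K_a$ be the set of cells that lie in $V_a$ or hold an entry owned by a member of $V_a$. Then $|K_a|\le H|V_a|$. At stage $a=0,1,\dots$, expose all states of the not yet exposed query coordinates that have an entry in $K_a$, and let $T_a$ be their number. This determines the cycles of $K_a$, and hence $V_{a+1}$ and $K_{a+1}$. Counting neighbors,
$$|V_{a+1}|\le(1+H+2\ell H)|V_a|+T_0+\dots+T_a .$$
So $n_a=|V_a|+T_0+\dots+T_{a-1}$ satisfies $n_0=1$ and $n_{a+1}\le4\ell Hn_a+2T_a$.

Before stage $a$, the exploration has shown about an unexposed query coordinate only that it avoids $K_{a-1}\subseteq K_a$, where $K_{-1}=\emptyset$. This cannot increase its probability of meeting $K_a$. Given the past, $T_a$ is thus a sum of independent indicators with mean $\mu\le\Lambda Hn_a$. Its fourth moment is at most $\mu^4+6\mu^3+7\mu^2+\mu\le(\mu+2)^4$. By Minkowski's inequality, the conditional $L^4$ norm of $n_{a+1}$ is at most $10\ell H\Lambda n_a$. Iterating,
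$$\mathbb E\big[|V^{(\ell)}|^4\mid\mathcal F_j\big]\le\big(20\ell H^2(1+\rho)\big)^{32r}.$$

Finally, $\sum_{\ell\ge1}\ell^dx^{\ell-1}\le d!/(1-x)^{d+1}$ for $0<x<1$, and $1-e^{-1/(r+1)}\ge1/(r+2)$. Therefore
$$(r+1)^{h+1}\,\mathbb E[M_j\mid\mathcal F_j]\le2H(r+1)^{h+1}\big(20H^2(1+\rho)\big)^{32r}(32r)!\,(r+2)^{32r+1}\le(r+1)^{128r}A^r,$$
where $A=C_h'(1+\rho)^{32}$ and $C_h'$ depends only on $h$. With (8), this proves (4), and Lemma 4.5 completes the proof. ∎

Lemma 4.2 lets us state the bound in terms of the individual errors alone.

**Corollary 4.7.** *If $p_i\le1/2$ for all query coordinates, then*
$$\Delta(W)\le8C_h(1+\rho)^{96}\,\frac{\sum_i\mathbb EY_i^3}{\big(\sum_i\mathbb EY_i^2\big)^{3/2}} .$$
*With random mappings and $m\ge4h^2$, the same ratio bounds $\Delta(W)$ for every fixed document, up to a factor depending only on $h$ and $\psi/m$.*

The order of this bound is optimal. In the proportional regime, take $F$ supported on $\{1,2\}$, a query in $\{0,1\}^n$, and $\tau\to\infty$. Theorem 4.3 gives $\sigma^2\asymp\tau$, and the corollary gives $\Delta(W)=O(\tau^{-1/2})$. Since $\mathcal E$ is an integer, Chebyshev's inequality gives it an atom of mass $\Omega(1/\sigma)$. Hence $\Delta(W)\asymp\tau^{-1/2}$.

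The dependence on $\rho$ cannot be removed. Let $h=m=1$, and take $\rho$ query coordinates that are always active, with $X_i=q_i=1$. Add one non-query coordinate of value $2$ that is active with probability $1/2$. Then $\mathcal E$ is uniform on $\{0,\rho\}$, so $\Delta(W)\ge1/4$, while $\sum_i\mathbb E\Psi(Y_i/\sigma)\le4/\rho^2$. The factor in Theorem 4.4 must therefore be at least $\rho^2/16$.

### 4.4 Conditions for Normality

We return to the statistic $Z$ in (1). Define
$$v^2=\sum_ip_iq_i^2,\qquad Q_\pm=\sum_{i:\,\pm q_i>0}p_i|q_i|,\qquad \Gamma=\frac{\gamma_{++}Q_+^2+2\gamma_{+-}Q_+Q_-+\gamma_{--}Q_-^2}{m\sigma_0^2}.$$

**Theorem 4.8 (Sharp Conditions).** *In the proportional regime, $\sigma^2/\sigma_0^2=1+\Gamma+o(1)$, and the following hold.*

*(a) $W$ converges in law to $N$ if and only if*
$$\frac1{v^2}\sum_{i:\,|q_i|>\delta v}p_iq_i^2\to0\qquad\text{for every }\delta>0. \tag{9}$$

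*(b) Under (9), $Z/\sqrt{1+\Gamma}$ converges in law to $N$. In that case $Z$ itself does so if and only if $\big(\sum_ip_i|q_i|\big)^2=o(mv^2)$.*

*(c) If the non-zero $|q_i|$ lie within a constant factor of one another, then $Z$ converges in law to $N$ if and only if $\tau\to\infty$ and $\tau=o(m)$.*

*Proof.* By Theorem 4.3 and the Cauchy–Schwarz inequality,
$$\sigma_0\asymp v,\qquad \Gamma\asymp\frac{(Q_++Q_-)^2}{mv^2}\le\frac\tau m=O(1).$$
Summing the covariances gives the variance formula, since the omitted diagonal terms total $O(v^2/m)$. In particular $\sigma\asymp v$.

For sufficiency in (a), apply Theorem 4.4, noting that $\rho=O(1)$. Use $\Psi(x)\le x^3$ when $|q_i|\le\delta v$ and $\Psi(x)\le x^2$ otherwise. Under (9) this gives $\limsup\Delta(W)=O(\delta)$ for every $\delta>0$.

For necessity, fix $\delta$ and let $\mathcal H=\{i:|q_i|>\delta v\}$. Then $\sum_{i\in\mathcal H}p_i\le\delta^{-2}$. Write $\mathcal E_1=\sum_{i\in\mathcal H}Y_i$ and $\mathcal E_2=\mathcal E-\mathcal E_1$. We first show that these two parts are asymptotically independent.

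Join coordinates $j$ and $l$ when $S_j^0\cup S_j^1$ meets $S_l^0\cup S_l^1$. This graph is unchanged by any exchange between the two copies. Let $J$ consist of $\mathcal H$ and its neighbors, and form $\eta$ as in Lemma 4.6 with $r=1$. By that lemma, $\mathcal E_2(\eta)$ is a copy of $\mathcal E_2$ independent of $\mathcal E_1$.

For $j\notin\mathcal H$, we have $Y_j(\eta)=Y_j(\xi^0)$ outside the event $A_j$ that $j$ is within distance two of $\mathcal H$. Given the states of any other coordinate, $l$ is joined to it with probability at most $4h^2p_l/m$. Counting paths of length one and two gives
$$\mathbb P[A_j\mid j\text{ active in }\xi^0]\le\frac{4h^2}{\delta^2m}\Big(1+\frac{4h^2\psi}m\Big)=O(1/m).$$
Exchanging the copies inside $J$ preserves their joint law and the graph, and turns $\eta$ into $\xi^0$. By this symmetry and Hölder's inequality,
$$\mathbb E|\mathcal E_2(\xi^0)-\mathcal E_2(\eta)|\le2\sum_{j\notin\mathcal H}\mathbb E[Y_j\mathbf 1_{A_j}]=O\Big(m^{-2/3}\sum_jp_j|q_j|\Big)=O(m^{-1/6}v). \tag{10}$$

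Now suppose that $W$ converges in law to $N$. For large $m$ all covariances are non-negative, so
$$\sigma^2\ge\operatorname{Var}\mathcal E_2+\sum_{i\in\mathcal H}\operatorname{Var}Y_i. \tag{11}$$
Also $\mathbb E\mathcal E_1=O(\sum_{i\in\mathcal H}p_i|q_i|)=O(v/\delta)$. Every subsequence therefore has a further subsequence along which $\mathbb E\mathcal E_1/\sigma$ converges and $(\mathcal E_1,\mathcal E_2-\mathbb E\mathcal E_2)/\sigma$ converges in law, say to $(R_1,R_2)$. The limits are independent by (10), and their sum is normal with variance one.

Cramér's decomposition theorem states that independent summands of a normal variable are normal or constant. Since $R_1\ge0$, it is constant, and so $\operatorname{Var}R_2=1$. Fatou's lemma gives $\liminf\operatorname{Var}\mathcal E_2/\sigma^2\ge1$. By (11), $\sum_{i\in\mathcal H}p_iq_i^2=o(v^2)$ along the further subsequence. This proves (9).

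Part (b) follows from (a), the variance formula and $Z=(\sigma/\sigma_0)W$. In (c) we have $\Gamma\asymp\tau/m$, and $\tau\to\infty$ implies (9), so (b) applies. If instead $\tau$ is bounded along a subsequence, then $\mathbb P[\mathcal E=0]\ge\prod_{i:\,q_i\ne0}(1-p_i)$ is bounded away from zero there. This rules out a continuous limit. ∎

As an example, take $h=1$ and $m=\psi/4$, one of the compression ratios used in [1]. Let $F$ put mass $3/4$ on $1$ and mass $1/4$ on $2$, and let $q\in\{0,1\}^n$ have $\tau/\psi\to\alpha\in(0,1]$. Then $\gamma_{++}=\frac9{16}e^{-1}(1-e^{-1})$ and $\sigma_0^2\sim\frac34(1-e^{-1})\tau$. So $Z$ tends to a centered normal law with variance $1+3\alpha/e$. At $\alpha=1$, a nominal two-sided 95% interval based on (1) has limiting coverage of about 82%.

A long query also does not suffice for normality, because the relevant quantity is the overlap. In the synthetic model $G_{100}$ of [1], $p_i=0.01$, so a query with 100 non-zero coordinates has $\tau=1$. The error is zero with probability at least $0.99^{100}>0.36$. Its Kolmogorov distance from every non-degenerate normal law thus exceeds $0.18$.

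## 5 Discussion and Conclusion

When the query load is bounded, the error of Sinnamon obeys a Berry–Esseen inequality of the classical form, however large the document. Dependence does change the variance. In the proportional regime the correction is the factor $1+\Gamma$, which can be computed from the query, the value distribution, the activation probabilities and the sketch parameters.

Several questions remain. Our constant $C_h$ is far too large for numerical use, and we know only that the best exponent of $1+\rho$ lies between $2$ and $96$. Theorems 4.3 and 4.8 assume the proportional regime, and we do not have their analogues for $\psi/m\to\infty$. Finally, choosing the number of candidates to re-rank involves small tail probabilities, for which relative error bounds would be more useful than uniform ones.

## References

1. S. Bruch, F. M. Nardini, A. Ingber and E. Liberty. An approximate algorithm for maximum inner product search over streaming sparse vectors. arXiv:2301.10622, 2023.
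2. S. Bruch. *Foundations of Vector Retrieval*. arXiv:2401.09350, 2024.
3. S. Bruch, F. M. Nardini, A. Ingber and E. Liberty. Bridging dense and sparse maximum inner product search. arXiv:2309.09013, 2023.
4. P. Boldi and S. Vigna. Compact approximation of lattice functions with applications to large-alphabet text search. arXiv:cs/0306046, 2003.
5. M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157, 2023.
6. L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. *Ann. Probab.* 32, 2004.
7. M. Janisch. A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519, 2026.
8. S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
9. R. Lachièze-Rey and G. Peccati. New Berry–Esseen bounds for functionals of binomial point processes. *Ann. Appl. Probab.* 27, 2017.
10. T. Trauthwein. Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincaré inequalities. arXiv:2212.03782, 2022.
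11. J. Bartroff and L. Goldstein. A Berry–Esseen bound for the uniform multinomial occupancy model. arXiv:1202.0909, 2012.
12. L. H. Y. Chen and A. Röllin. Stein couplings for normal approximation. arXiv:1003.6039, 2010.
13. Y. Rinott and V. Rotar. On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted U-statistics. *Ann. Appl. Probab.* 7, 1997.
14. L. H. Y. Chen, L. Goldstein and A. Röllin. Stein's method via induction. arXiv:1903.09319, 2019.
15. L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
16. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

## A Proof of Theorem 4.3

To obtain uniformity, it suffices to treat an arbitrary sequence of pairs $i\ne j$ with fixed signs. Put $I=\{x:\epsilon_ix>t\}$ and $I'=\{x:\epsilon_jx>t'\}$. Let $E_i$ be the event that $i$ is active, $X_i\notin I$, and every cell of $i$ receives a value from $I$. Define $E_j$ in the same way with $I'$. Then $Y_i=|q_i|\int\mathbf 1_{E_i}\,dt$, so
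$$\operatorname{Cov}(Y_i,Y_j)=|q_iq_j|\iint\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_j})\,dt\,dt'.$$

Call the coordinates other than $i$ and $j$ the *background*. A cell is *$I$-vacant* if it receives no background value from $I$. Let $O_I$ be the fraction of cells that are not $I$-vacant. Let $E_i^\circ\subseteq E_i$ and $E_j^\circ\subseteq E_j$ be the events in which the background alone supplies the required values. Since the hash values of $i$ and $j$ are independent and uniform,
$$\begin{aligned}\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_j})={}&p_ip_jF(I^c)F(I'^c)\operatorname{Cov}(O_I^h,O_{I'}^h)+\mathbb P\big[(E_i\cap E_j)\setminus(E_i^\circ\cap E_j^\circ)\big]\\&-\big(\mathbb P[E_i]\mathbb P[E_j]-\mathbb P[E_i^\circ]\mathbb P[E_j^\circ]\big).\end{aligned} \tag{12}$$
Put $\beta(I)=F(I)F(I^c)$. We find the pointwise limit of each term after multiplication by $m/(p_ip_j)$, and bound the result by $C\sqrt{\beta(I)\beta(I')}$. This bound is integrable because $\beta(I)=O((1+|t|)^{-3})$, so dominated convergence will give (2).

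**The first term.** An active coordinate hits a given cell with probability $a_1=h/m+O(m^{-2})$. It hits two given cells with probability $a_2=h(h-1)/m^2+O(m^{-3})$. For a fixed number of distinct cells and sets $I_1,I_2,\dots$, the probability that the $b$th cell is $I_b$-vacant for every $b$ is therefore
$$\prod_{l\ne i,j}\Big(1-p_l\Big[a_1\sum_bF(I_b)+O(m^{-2})\Big]\Big)\longrightarrow\prod_bw(I_b). \tag{13}$$
In a single cell, the covariance of $I$-vacancy and $I'$-vacancy thus tends to $w(I\cup I')-w(I)w(I')$. For two distinct cells, their joint probability is exactly
$$\prod_{l\ne i,j}\big(1-p_la_1(F(I)+F(I'))+p_la_2F(I\cap I')\big).$$
The product of the two marginals has the same form, with $p_l^2a_1^2F(I)F(I')$ in place of $p_la_2F(I\cap I')$. Since $\sum_lp_l^2=o(m)$, the ratio of these products is $1+(h-1)\lambda F(I\cap I')/m+o(1/m)$. Summing over pairs of cells shows that $m\operatorname{Cov}(O_I,O_{I'})$ tends to the square bracket in $g_1$.

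Expose the background one coordinate at a time. The martingale differences $d_l$ of $O_I$ satisfy $|d_l|\le h/m$ and $\mathbb E[d_l^2\mid\text{past}]\le p_lF(I)h^2/m^2$. Hence $\operatorname{Var}O_I\le CF(I)/m$. The Burkholder–Rosenthal inequality gives
$$\mathbb E(O_I-\mathbb EO_I)^4\le C\,\mathbb E\Big(\sum_l\mathbb E[d_l^2\mid\text{past}]\Big)^2+C\sum_l\mathbb Ed_l^4=O(m^{-2}).$$
Expanding $x^h$ about the two means,
$$\operatorname{Cov}(O_I^h,O_{I'}^h)=h^2(\mathbb EO_I\,\mathbb EO_{I'})^{h-1}\operatorname{Cov}(O_I,O_{I'})+O(m^{-3/2}).$$
As $\mathbb EO_I\to1-w(I)$, this yields the $g_1$ part of (2). The dominating bound follows from $\operatorname{Var}(O_I^h)\le h^2\operatorname{Var}O_I$ and Cauchy–Schwarz.

**The second term.** This event requires $i$ and $j$ to be active and to share a cell. Given that both are active, they share a cell with probability $h^2/m+O(m^{-2})$. Apart from an event of probability $O(m^{-2})$, there is then no other coincidence among their $2h$ hash values.

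By (13), the unshared cells receive their required values with limiting probability $[(1-w(I))(1-w(I'))]^{h-1}$, asymptotically independently of the shared cell. For the shared cell there are three cases:

- It is $I$-vacant but not $I'$-vacant. Then we need $X_i\notin I$ and $X_j\in I\setminus I'$.
- It is $I'$-vacant but not $I$-vacant. Then we need $X_j\notin I'$ and $X_i\in I'\setminus I$.
- It is both. Then we need $X_j\in I\setminus I'$ and $X_i\in I'\setminus I$.

These are the three terms of $g_2$. For domination, condition on both coordinates being active and on their hash values. Then $E_i$ has probability at most $C\beta(I)$, because $X_i\notin I$ and the first cell of $i$ must receive a value from $I$. Likewise $E_j$ has probability at most $C\beta(I')$. The smaller of these bounds is at most their geometric mean.

**The third term.** We have $\mathbb P[E_i]\le Cp_i\beta(I)$ and $\mathbb P[E_i\setminus E_i^\circ]\le p_ip_jh^2\beta(I)/m$, and likewise for $j$. The third term of (12) is therefore $O(p_ip_j(p_i+p_j)\beta(I)\beta(I')/m)$. It is negligible because $\max_lp_l\to0$.

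**Positivity.** Both $g_1$ and $g_2$ are non-negative. As $F$ is non-degenerate, $0<F(I),F(I')<1$ on a set of $(t,t')$ of positive measure. On that set, $g_1>0$ if $F(I\cap I')>0$, and $g_2>0$ otherwise. Hence $\gamma_{\epsilon_i\epsilon_j}>0$.

**Moments.** The ratio $Y_i/|q_i|$ is at most twice the largest absolute value in the first cell of $i$. Thus $\mathbb EY_i^3\le8p_i|q_i|^3(1+h\psi/m)\int|x|^3\,dF$, and Hölder's inequality gives $\mathbb EY_i^2=O(p_iq_i^2)$. For the lower bound, choose $t_1<t_2$ such that $\{\epsilon_ix\le t_1\}$ and $\{\epsilon_ix>t_2\}$ both have positive $F$-measure. By (13), $\mathbb P[Y_i>(t_2-t_1)|q_i|]=\Omega(p_i)$. Finally, $\operatorname{Var}Y_i\ge(1-p_i)\mathbb EY_i^2$, since $Y_i$ vanishes when $i$ is inactive. ∎

## B Proof of Lemma 4.5

Write $\Delta=\Delta(W)$, and fix $z\in\mathbb R$ and $0<\delta\le1$. Let $g$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\delta,\infty)$, and be linear in between. Let $f$ be the bounded solution of
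$$f'(x)-xf(x)=g(x)-\mathbb Eg(N).$$
When $g$ is replaced by the indicator of a half-line, the solution satisfies $|f|\le1$ and $|f'|\le1$ [15, Lemma 2.3]. Our $g$ is an average of such indicators, so the same bounds hold. The equation then gives
$$|f'(x)-f'(y)|\le(1+|x|)|x-y|+|g(x)-g(y)|.$$

**An oscillation bound.** For $u\ge0$ and $b\ge1$, define
$$\omega(w;u,b)=\sup\{|f'(x)-f'(y)|:\ |x-y|\le u,\ |x-w|\le bu\}.$$
We claim that
$$\mathbb E\,\omega(W;u,b)\le8\min\{1,u\}\,(b+\Delta/\delta). \tag{14}$$
For $u\ge1$ this follows from $\omega\le2$. For $u<1$,
$$\omega(w;u,b)\le(1+|w|+b)u+\min\{1,u/\delta\}\,\mathbf 1\{z-2bu\le w\le z+\delta+2bu\}.$$
We have $\mathbb E|W|\le1$, and $W$ lies in the last interval with probability at most $\delta+4bu+2\Delta$. The expectation is therefore at most $(3+5b)u+2u\Delta/\delta$, which proves (14).

**The Stein identity.** Since $W_{i,1}$ is a copy of $W$ independent of $Y_i$,
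$$\mathbb E[Wf(W)]=\sum_i\mathbb E\big[Y_i(f(W)-f(W_{i,1}))\big]=\sum_i\mathbb E\Big[Y_iD_{i,1}\int_0^1f'(W-\theta D_{i,1})\,d\theta\Big].$$
The same computation for the identity function gives $\sum_i\mathbb E[Y_iD_{i,1}]=1$. As $W_{i,2}$ is a copy of $W$ independent of $(Y_i,D_{i,1})$, it follows that $\mathbb Ef'(W)=\sum_i\mathbb E[Y_iD_{i,1}f'(W_{i,2})]$. With $U_i=|D_{i,0}|+|D_{i,1}|+|D_{i,2}|$, we obtain
$$|\mathbb Eg(W)-\mathbb Eg(N)|\le\sum_i\mathbb E\Big[U_i^2\sup_{0\le\theta\le1}\big|f'(W_{i,2})-f'(W-\theta D_{i,1})\big|\Big]. \tag{15}$$

**Choosing a level.** For $r\ge2$ put $b_r=2^{r^2-4}A^{r-2}$. Let $\mathcal N_{i,2}$ be the sure event, and let $\mathcal N_{i,r}=\{|D_{i,r}|>b_rU_i\}$ for $r\ge3$. On the latter event, $\Psi(U_i)\le b_r^{-2}\Psi(|D_{i,r}|)$. Using this for $r\ge3$ and (3) for $r=2$, hypothesis (4) gives
$$\sum_i\mathbb E\big[\Psi(U_i)\mathbf 1_{\mathcal N_{i,r}}\big]\le27\,b_r^{-2}(r+1)^{128r}A^rL. \tag{16}$$
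The right side tends to zero. Almost surely on $\{U_i>0\}$, there is therefore an $r\ge2$ for which $\mathcal N_{i,r}$ holds and $\mathcal N_{i,r+1}$ fails. For this $r$,
$$|W_{i,2}-W_{i,r+1}|\le|D_{i,2}|+|D_{i,r+1}|\le2b_{r+1}U_i .$$
The two arguments of $f'$ in (15) differ by at most $U_i$. Thus (15) is at most
$$\sum_{r\ge2}\sum_i\mathbb E\big[U_i^2\,\mathbf 1_{\mathcal N_{i,r}}\,\omega(W_{i,r+1};U_i,2b_{r+1})\big].$$

Both $U_i$ and $\mathcal N_{i,r}$ are determined by $D_{i,0},\dots,D_{i,r}$, so they are jointly independent of $W_{i,r+1}$. We may therefore apply (14) conditionally. Using $u^2\min\{1,u\}\le2\Psi(u)$ and (16),
$$|\mathbb Eg(W)-\mathbb Eg(N)|\le864\,(1+\Delta/\delta)\,L\sum_{r\ge2}b_{r+1}b_r^{-2}A^r(r+1)^{128r}.$$
Here $b_{r+1}b_r^{-2}A^r=2^{-r^2+2r+5}A^3$. The series converges, and the bound becomes $C_1A^3L(1+\Delta/\delta)$ for an absolute constant $C_1$.

**Conclusion.** Taking the supremum over $z$ and removing the smoothing gives
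$$\Delta\le\delta+C_1A^3L\,(1+\Delta/\delta).$$
If $2C_1A^3L>1$, the lemma is trivial. Otherwise take $\delta=2C_1A^3L$. Then $\Delta\le\frac32\delta+\frac12\Delta$, so $\Delta\le6C_1A^3L$. ∎
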